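\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}

\newcommand{\Poo}{\mathrm{P}}
\newcommand{\Eoo}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\title{A sharp tail estimate for empirical processes of multivariate Gaussian over arbitrary function families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a Gaussian vector with standard marginals and an arbitrary, possibly singular, covariance matrix $\Sigma$. If $\Sigma\preceq\diag(r_1,\dots,r_n)$, we couple $X$ with an i.i.d.\ standard Gaussian vector $Z$ so that $\Poo(Z_i=X_i\mid X)\ge c/r_i$ for every $i$. This is best possible up to the universal constant $c$. It follows that, over any function family, the supremum of the empirical process of $X$ is dominated in all moments by that of $\lceil n/\|\Sigma\|\rceil$ independent observations. We deduce the tail estimate of Huo and Shimizu with a smaller dependence parameter and, up to a universal factor, with the best constant for every family. For bounded families the tail is Gaussian.
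\end{abstract}

\section{Introduction}
For an i.i.d.\ sample $X_1,\dots,X_n$ and a function family $F$, the random quantity
$$D_n=\sup_{f\in F}\big|\widehat{P_n}(f)-\Eoo[\widehat{P_n}(f)]\big|,\qquad \widehat{P_n}(f)=\frac1n\sum_{i=1}^nf(X_i),$$
is well understood; see \cite{LT,Tal}. We ask how much of this knowledge survives when $X\sim N(0,\Sigma)$ for an arbitrary correlation matrix $\Sigma$.

For indicators of half-lines, limit theorems are known under structural assumptions on $\Sigma$; see \cite{CM,DR}. Without such assumptions, Hou \cite{Hou} proved $\Eoo D_n\le16(\Delta_n/n^2)^{1/3}$ for this family, where $\Delta_n=\sum_{i,j}|\Sigma_{ij}|$. Huo and Shimizu \cite{HS} treated general families by chaining with second moments. Their main theorem is
\begin{equation}\label{HS}
\Poo(D_n\ge\lambda)\le C_1^2C_2\,\frac{\Delta_n}{\lambda^2n^2},
\end{equation}
where $C_1$ and $C_2$ are series built from the $L^2$ entropy numbers and nets of $F$. Already for indicators they cannot make both series converge, and by truncating the chain they obtain the rate $\sqrt{\Delta_n}/n$ up to a logarithmic factor.

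Exponential bounds for a single function follow from the Brascamp--Lieb type inequality of Chen, Dafnis and Paouris \cite{CDP}: if $\Sigma\preceq\diag(r)$, then $\Eoo\prod_i|f_i(X_i)|\le\prod_i\|f_i(X_i)\|_{r_i}$. Han and Zhang \cite{HZ} used it to prove a Bernstein inequality and, up to logarithms, a maximal inequality for log-likelihoods of normal mixtures. They identified $n/\|\Sigma\|$ as the effective sample size in that problem. A Bernstein inequality transfers those i.i.d.\ bounds that are proved by chaining. A general empirical process, however, also has a part that is bounded without any cancellation \cite[Theorem 6.8.3]{Tal}, and chaining does not describe this part.

In this paper we compare the samples themselves. Theorem \ref{coupling} gives the coupling stated in the abstract. From it we derive, with no entropy or boundedness assumption on $F$,
$$\Eoo\Psi(D_n)\le\Eoo\Psi(CD_N^*),\qquad N=\lceil n/\|\Sigma\|\rceil,$$
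for every convex nondecreasing $\Psi\ge0$. Here $D_N^*$ is the same supremum for $N$ independent observations and $C$ is universal. A weighted form of this comparison yields
$$\Poo(D_n>\lambda)\le C\tau(F)^2\frac{R_n}{\lambda^2n^2},\qquad R_n\le\min(\Delta_n,n\|\Sigma\|),$$
where $\tau(F)$ is defined through independent samples only. Conversely, any constant that can replace $C_1^2C_2$ in (\ref{HS}) for all $n$ and $\Sigma$ is at least $\tau(F)^2/16$. This determines exactly which families satisfy an estimate of the form (\ref{HS}). The optimality holds for each $F$ in the worst case over $\Sigma$; we do not claim it for each pair $(F,\Sigma)$.

The main new step is Lemma \ref{spread}. When $\Sigma$ is close to the identity, it selects a random part of the coordinates on which the joint densities are bounded by those of an independent sample, up to a constant factor per coordinate. We combine it with the theorem of Park and Pham \cite{PP} on selector processes and with the method of Bourgain and Tzafriri \cite{BT} for finding well-conditioned submatrices.

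\section{Notations}
Let $\gamma$ be the standard Gaussian measure on $\R$ and $\Phi$ its distribution function. Throughout, $X\sim N(0,\Sigma)$ in $\R^n$ with $\Sigma_{ii}=1$. The variables $Z_1,Z_2,\dots$ are i.i.d.\ with law $\gamma$, and $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d.\ uniform signs, independent of everything else. We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive universal constants that may change from line to line.

\begin{definition}[Deviation]
Let $F$ be a countable family of $\gamma$-integrable Borel functions. Put $\xi(x)=(f(x)-\int f\,d\gamma)_{f\in F}$ and $\|y\|_F=\sup_{f\in F}|y_f|$. Then
$$D_n=\frac1n\Big\|\sum_{i=1}^n\xi(X_i)\Big\|_F,\qquad D_N^*=\frac1N\Big\|\sum_{k=1}^N\xi(Z_k)\Big\|_F.$$
\end{definition}

\begin{definition}[Dependence Parameters]
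We set
$$\Delta_n=\sum_{i,j}|\Sigma_{ij}|,\qquad R_n=\min\Big\{\sum_ir_i:\ \Sigma\preceq\diag(r)\Big\}.$$
\end{definition}

The choices $r_i=\sum_j|\Sigma_{ij}|$ and $r_i=\|\Sigma\|$ show that $R_n\le\min(\Delta_n,n\|\Sigma\|)$. The absolute values in $\Delta_n$ are not printed in \cite{HS}, but (\ref{HS}) needs them, as $X=(Z_1,-Z_1)$ and an even function show.

\begin{definition}[Type Constant]
We set
$$\tau(F)=\sup\Big\{\Eoo\Big\|\sum_{k=1}^m\varepsilon_ka_k\xi(Z_k)\Big\|_F:\ m\ge1,\ a\in\R^m,\ |a|\le1\Big\}\in[0,\infty].$$
\end{definition}

The last definition adapts the notion of a spread measure; see \cite{FKNP}.

\begin{definition}[Spread Subset]
A random set $U\subset[n]$, defined on the same probability space as $X$, is $K$-spread if
$$\Poo(T\subset U,\ X_T\in\mathcal A)\le K^{|T|}\gamma^{\otimes T}(\mathcal A)$$
for every nonempty $T\subset[n]$ and every Borel set $\mathcal A\subset\R^T$.
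\end{definition}

The letter $\Psi$ denotes any convex nondecreasing function from $[0,\infty)$ to $[0,\infty)$, extended to $\infty$ by its limit, and $\Gamma(y)=\Psi(\|y\|_F)$. By monotone convergence we may take $F$ finite in the proofs. For independent centered vectors $V_i$ we use the symmetrization inequalities \cite[Lemma 6.3]{LT}
\begin{equation}\label{sym}
\Eoo\Gamma\Big(\frac12\sum_i\varepsilon_iV_i\Big)\le\Eoo\Gamma\Big(\sum_iV_i\Big)\le\Eoo\Gamma\Big(2\sum_i\varepsilon_iV_i\Big).
\end{equation}

\section{Properties of Random Subsets}
Three facts about random subsets will be needed. The first is \cite[Theorem 1.2]{PP}, and the other two are proved in the appendix.

\begin{theorem}[Park and Pham]\label{PP}
There is a universal constant $K_0$ with the following property. Let $\Omega$ be a finite set, and let $\Pi$ contain each of its points independently with probability $p\in(0,1)$. Given a finite family of weights $\ell:\Omega\to[0,\infty)$, put $H(Q)=\max_\ell\sum_{e\in Q}\ell(e)$ for $Q\subset\Omega$. Then there is a family $\mathcal G$ of subsets of $\Omega$ with $\sum_{G\in\mathcal G}p^{|G|}\le1/2$ such that every $Q$ with $H(Q)>K_0\Eoo H(\Pi)$ contains a member of $\mathcal G$.
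\end{theorem}

\begin{theorem}\label{match}
Suppose that $U$ is $K$-spread, with $K\ge1$, and that $\Poo(i\in U\mid X)\ge\delta$ almost surely for every $i$. Then $X$ can be coupled with $Z=(Z_1,\dots,Z_n)$ so that, almost surely,
$$\Poo(Z_i=X_i\mid X)\ge\frac{\delta}{K_0(1+K)}\qquad(i\in[n]).$$
\end{theorem}

\begin{theorem}\label{select}
Let $\alpha=1600^{-2}$ and $\Sigma\preceq\diag(r)$. Let $S_0$ contain each $i\in[n]$ independently with probability $p_i=\alpha/r_i$. Then there is a random set $S\subset S_0$ such that $\|\Sigma_{SS}-I\|\le1/20$ always, and $\Poo(i\in S)\ge p_i/2$ for every $i$.
\end{theorem}

\section{Main Theorem}
In the next two lemmas we assume that $\Sigma=I+A$ with $\|A\|\le1/20$. Since $(I+A_{TT})^{-1}\succeq I-A_{TT}$, the density of $X_T$ with respect to $\gamma^{\otimes T}$ is at most
\begin{equation}\label{density}
(20/19)^{|T|/2}\exp\big(\tfrac12x^\top A_{TT}x\big).
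\end{equation}
We look for a selection rule that cancels the exponential factor for all $T$ at once.

Put $M=I-10A$, whose spectrum lies in $[1/2,3/2]$. For $J\subsetneq[n]$ define matrices indexed by $J^c$,
$$M^J=M_{J^cJ^c}-M_{J^cJ}M_{JJ}^{-1}M_{JJ^c},\qquad A^J=(I-M^J)/10,$$
with $M^\emptyset=M$. The inverse of $M^J$ is a principal submatrix of $M^{-1}$, so $\|A^J\|\le1/20$.

\begin{lemma}\label{chol}
Let $\prec$ be a total order on $[n]$ and $J(z)=\{i:i\prec z\}$. Put $L_{zj}=A^{J(z)}_{zj}$ if $z\prec j$, and $L_{zj}=0$ otherwise. Then for every $v\in\R^n$,
$$\frac12v^\top Av\le v^\top Lv-5|Lv|^2+10\sum_jv_j^2\sum_{z\prec j}A_{zj}^2.$$
\end{lemma}

\begin{proof}
The pivots $d_j=M^{J(j)}_{jj}$ are positive. Since $\|M_{JJ}^{-1}\|\le2$, they satisfy
$$0\le1-d_j\le200\sum_{z\prec j}A_{zj}^2.$$
Completing squares in the order $\prec$ gives
$$v^\top Mv=\sum_zd_z\Big(v_z-\frac{10(Lv)_z}{d_z}\Big)^2\ge\sum_zd_zv_z^2-20v^\top Lv+100|Lv|^2.$$
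Insert this in $10v^\top Av=|v|^2-v^\top Mv$ and divide by $20$.
\end{proof}

We will control the term $v^\top Lv$ by a rule with random signs, suggested by online vector balancing \cite{ALS}, and the last term by a greedy colouring. The term $-5|Lv|^2$ absorbs the error caused by the signs.

\begin{lemma}\label{spread}
There is a $C$-spread set $U$ with $\Poo(i\in U\mid X)\ge1/12$ almost surely for every $i$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Write $X=W+Y$ with independent vectors
\begin{equation}\label{split}
W\sim N\big(0,\tfrac{19}{20}I\big),\qquad Y\sim N\big(0,\tfrac1{20}I+A\big).
\end{equation}
Let $U_0=\{i:|Y_i|\ge|W_i|\}$ and $q_i=X_i1_{\{i\notin U_0\}}$, so that $|q_i|\le2|W_i|$. Declare $z\prec j$ if $|W_z|>|W_j|$. Almost surely there are no ties. Let $L$ be the matrix of Lemma \ref{chol} for this order.

Going through $[n]$ in the order $\prec$, give each $j$ a colour $\chi_j\in\{1,2\}$ such that
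\begin{equation}\label{colour}
\sum_{z\prec j}A_{zj}^2\le2\sum_{z\prec j,\ \chi_z\ne\chi_j}A_{zj}^2.
\end{equation}
At least one colour qualifies, and we take the smaller if both do. With signs $\varepsilon_i$ independent of $(W,Y)$, put
$$h_j=q_j\sum_{z\prec j}\varepsilon_zq_zL_{zj},\qquad U_s=\{j\notin U_0:\ \chi_j=s,\ \varepsilon_j=1,\ h_j\le0\}\quad(s=1,2).$$
Let $U$ be one of $U_0,U_1,U_2$, chosen uniformly and independently.

Given $(W,Y)$, the variable $h_j$ is symmetric and independent of $\varepsilon_j$. Hence each $j\notin U_0$ lies in $U_1\cup U_2$ with conditional probability at least $1/4$, and $\Poo(j\in U\mid X)\ge1/12$. It remains to show that each of the three sets is $C$-spread. Fix a nonempty $T\subset[n]$.

\emph{Step 2: the set $U_0$.} If $T\subset U_0$, then $|X_T|\le2|Y_T|$. Given $Y$, the Lebesgue density of $X_T$ is at most $(2\pi\cdot19/20)^{-|T|/2}$. The covariance of $Y$ is at most $I/10$, so
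$$\Poo(2|Y_T|\ge|x|)\le e^{-|x|^2/2}\,\Eoo e^{2|Y_T|^2}\le(5/3)^{|T|/2}e^{-|x|^2/2}.$$
Integration over $x\in\mathcal A$ shows that $U_0$ is $2$-spread.

\emph{Step 3: a consequence of $T\subset U_s$.} Let $s\in\{1,2\}$ and put
$$v_j=X_j1_{\{j\in T\}},\qquad a_z=(Lv)_z,\qquad b_z=\sum_{j\succ z}A_{zj}^2v_j^2.$$
Suppose that $T\subset U_s$. Then $q_j=v_j$ and $\varepsilon_j=1$ on $T$, so
$$0\ge\sum_{j\in T}h_j=v^\top Lv+\sum_{z\notin T}\varepsilon_zq_za_z.$$
Moreover $T$ has only one colour, so (\ref{colour}) gives $\sum_jv_j^2\sum_{z\prec j}A_{zj}^2\le2\sum_{z\notin T}b_z$. By Lemma \ref{chol} we conclude that
\begin{equation}\label{witness}
1_{\{T\subset U_s\}}\,e^{v^\top Av/2}\le\prod_{z\notin T}\exp\big(-\varepsilon_zq_za_z-5a_z^2+20b_z\big).
\end{equation}

\emph{Step 4: averaging over the signs.} From now on we condition on $(Y,W_T)$ and write $\Eoo'$ for the conditional expectation. This fixes $v$ and $T\cap U_0$, while the $W_z$ with $z\notin T$ remain i.i.d. We may assume that $T\cap U_0=\emptyset$, since otherwise $T\not\subset U_s$. Thus $|v_j|\le2|W_j|$ for all $j$.

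For $u\ge0$ let $J_u=\{i:|W_i|>u\}$. For $z\notin J_u\cup T$ define
$$a_z(u)=\sum_{j\notin J_u}A^{J_u}_{zj}v_j,\qquad b_z(u)=\sum_{j\notin J_u}A_{zj}^2v_j^2,$$
$$\theta_z(u)=\big(2u^2a_z(u)^2+20b_z(u)\big)e^{2u^2/5}.$$
Because $v_z=0$, we have $a_z=a_z(|W_z|)$ and $b_z=b_z(|W_z|)$. In these sums $|v_j|\le2u$, and both $A$ and $A^{J_u}$ have norm at most $1/20$. Therefore
$$b_z(u)\le\frac{u^2}{100},\qquad\sum_zb_z(u)\le\frac{u^2|T|}{100},\qquad\sum_za_z(u)^2\le\frac{u^2|T|}{100},$$
and consequently
\begin{equation}\label{total}
\sum_{z\notin J_u\cup T}\theta_z(u)\le|T|\beta(u),\qquad\beta(u):=(u^2+u^4)e^{2u^2/5}.
\end{equation}

Take $u=|W_z|$. We have $\cosh y\le1+\frac12y^2e^{|y|}$, $2u|a_z|-5a_z^2\le u^2/5$ and $20b_z\le u^2/5$. Hence the average over $\varepsilon_z$ of the $z$th factor in (\ref{witness}) is at most
$$\cosh(2ua_z)\,e^{-5a_z^2+20b_z}\le\big(1+2u^2a_z^2e^{u^2/5}\big)e^{20b_z}\le1+\theta_z(u).$$
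It follows that
\begin{equation}\label{reduce}
e^{v^\top Av/2}\,\Poo(T\subset U_s\mid Y,W_T)\le\Eoo'Q(0),\qquad Q(u):=\prod_{z\in J_u\setminus T}\big(1+\theta_z(|W_z|)\big).
\end{equation}

\emph{Step 5: averaging over the other coordinates.} The function $g(u)=\Eoo'Q(u)$ is bounded by $(1+|T|\Eoo\beta(|W_1|))^n<\infty$. Telescoping the product in the order $\prec$ gives
$$Q(u)=1+\sum_{z\notin T}1_{\{|W_z|>u\}}\,Q(|W_z|)\,\theta_z(|W_z|).$$
The quantity $Q(t)\theta_z(t)$ is determined by $v$ and the sets $J_{t'}$ with $t'\ge t$. On the event $\{|W_z|\le t\}$ it is therefore a function of the $W_i$ with $i\ne z$ alone. Let $\psi$ be the density of $|W_1|$ and put $\rho(t)=\psi(t)/\Poo(|W_1|\le t)$. By independence,
$$\Eoo'\big[1_{\{|W_z|>u\}}Q(|W_z|)\theta_z(|W_z|)\big]=\int_u^\infty\rho(t)\,\Eoo'\big[1_{\{|W_z|\le t\}}Q(t)\theta_z(t)\big]\,dt.$$
Summing over $z\notin T$ and using (\ref{total}), we get
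$$g(u)\le1+|T|\int_u^\infty\rho(t)\beta(t)g(t)\,dt.$$
Since $\rho(t)\le C(1+1/t)e^{-t^2/2}$, the integral $\int_0^\infty\rho\beta$ is a finite universal constant. Gronwall's inequality gives $g(0)\le e^{C|T|}$.

As $X_T$ is a function of $(Y,W_T)$, (\ref{reduce}) now implies
$$\Poo(T\subset U_s\mid X_T)\le\exp\big(C|T|-\tfrac12X_T^\top A_{TT}X_T\big).$$
Multiplying by the density bound (\ref{density}) shows that $U_s$ is $C$-spread.
\end{proof}

By Lemma \ref{spread} and Theorem \ref{match}, there is a universal $c_0\in(0,1]$ such that, whenever $\|\Sigma-I\|\le1/20$, some coupling satisfies
\begin{equation}\label{near}
\Poo(Z_i=X_i\mid X)\ge c_0\quad\text{almost surely for every }i.
\end{equation}
We now return to a general correlation matrix $\Sigma$.

\begin{theorem}[Coupling]\label{coupling}
Let $r_1,\dots,r_n>0$.
\begin{enumerate}
\item[(i)] If $\Sigma\preceq\diag(r)$, then there is a coupling of $X$ and $Z$ with $\Poo(Z_i=X_i\mid X)\ge c/r_i$ almost surely for every $i$.
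\item[(ii)] If there is a coupling with $\Poo(Z_i=X_i\mid X)\ge1/r_i$ almost surely for every $i$, then $\Sigma\preceq\diag(r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $S$ from Theorem \ref{select}, independent of $X$. Given $S$ and $X$, draw $Z_S$ from its conditional law given $X_S$ in the coupling (\ref{near}) for $\Sigma_{SS}$. Draw the other coordinates independently from $\gamma$. Then $Z$ is standard Gaussian given $S$, and
$$\Poo(Z_i=X_i\mid X)\ge c_0\Poo(i\in S)\ge\frac{c_0\alpha}{2r_i}.$$

(ii) We have $\Eoo(|Z|^2\mid X)\ge\sum_iX_i^2/r_i$. By Jensen's inequality,
$$\Eoo\exp\Big(t\sum_iX_i^2/r_i\Big)\le\Eoo e^{t|Z|^2}<\infty\qquad(0<t<1/2).$$
Hence the covariance of the Gaussian vector $(X_i/\sqrt{r_i})_i$ has no eigenvalue above $1$.
\end{proof}

\begin{theorem}[Comparison]\label{compare}
Let $B_1,\dots,B_m$ be a partition of $[n]$ and let $w_k\ge|B_k|$. Suppose that $\Sigma\preceq\diag(r)$, where $r_i=w_k$ for $i\in B_k$. Then for every $F$ and every $\Psi$,
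$$\Eoo\Psi\Big(\Big\|\sum_{i=1}^n\xi(X_i)\Big\|_F\Big)\le\Eoo\Psi\Big(C\Big\|\sum_{k=1}^mw_k\xi(Z_k)\Big\|_F\Big).$$
\end{theorem}

\begin{proof}
We first show that if $\Sigma=I+A$ with $\|A\|\le1/20$, then for all real $a_i$,
\begin{equation}\label{nearcompare}
\Eoo\Gamma\Big(\sum_ia_i\xi(X_i)\Big)\le\Eoo\Gamma\Big(\frac8{c_0}\sum_ia_i\xi(Z_i)\Big).
\end{equation}
Use the decomposition (\ref{split}) and put $\mu_i=\Eoo(\xi(X_i)\mid Y)$. Let $W'\sim N(0,\frac{19}{20}I-A)$ be independent of $Y$. Then $Y+W'$ is standard Gaussian, and each $W_i'$ has the law of $W_i$. Thus $\mu_i=\Eoo(\xi(Y_i+W_i')\mid Y)$, and Jensen's inequality gives
\begin{equation}\label{smooth}
\Eoo\Gamma\Big(2\sum_ia_i\mu_i\Big)\le\Eoo\Gamma\Big(2\sum_ia_i\xi(Z_i)\Big).
\end{equation}
The $X_i$ are independent given $Y$. Symmetrization with a conditionally independent copy yields
\begin{equation}\label{rough}
\Eoo\Gamma\Big(2\sum_ia_i(\xi(X_i)-\mu_i)\Big)\le\Eoo\Gamma\Big(4\sum_i\varepsilon_ia_i\xi(X_i)\Big).
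\end{equation}
In the coupling (\ref{near}), put $\zeta_i=c_01_{\{Z_i=X_i\}}/\Poo(Z_i=X_i\mid X)\in[0,1]$. Then $\Eoo(\zeta_i\xi(Z_i)\mid X)=c_0\xi(X_i)$. Apply Jensen's inequality, then the contraction principle \cite[Theorem 4.4]{LT} given $(X,Z)$, and then (\ref{sym}). This bounds the right side of (\ref{rough}) by
$$\Eoo\Gamma\Big(\frac4{c_0}\sum_i\varepsilon_ia_i\zeta_i\xi(Z_i)\Big)\le\Eoo\Gamma\Big(\frac4{c_0}\sum_i\varepsilon_ia_i\xi(Z_i)\Big)\le\Eoo\Gamma\Big(\frac8{c_0}\sum_ia_i\xi(Z_i)\Big).$$
Together with (\ref{smooth}) and the convexity of $\Gamma$, this proves (\ref{nearcompare}).

For general $\Sigma$, take $S\subset S_0$ from Theorem \ref{select}, independent of $X$. Remove from $S$ every index that shares its block with another element of $S_0$. Since $|B_k|\le w_k$, the index $i$ is removed with probability at most $\alpha p_i\le p_i/4$. After further independent deletions we may assume that $\Poo(i\in S)=\alpha/(4r_i)$. Then
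$$\sum_{i=1}^n\xi(X_i)=\Eoo\Big(\frac4\alpha\sum_{i\in S}r_i\xi(X_i)\ \Big|\ X\Big).$$
By Jensen's inequality and (\ref{nearcompare}) for $X_S$,
$$\Eoo\Gamma\Big(\sum_{i=1}^n\xi(X_i)\Big)\le\Eoo\Gamma\Big(\frac{32}{\alpha c_0}\sum_{i\in S}r_i\xi(Z_i)\Big),$$
where $Z$ is independent of $S$. The set $S$ meets each block at most once. Adding an independent centered term for each block that it misses can only increase the right side, and the theorem follows.
\end{proof}

Equal weights show that $n/\|\Sigma\|$ is the effective sample size for every family.

\begin{corol}\label{effective}
Let $1\le\kappa\le n$ and $N=\lceil n/\kappa\rceil$. If $\|\Sigma\|\le\kappa$, then $\Eoo\Psi(D_n)\le\Eoo\Psi(CD_N^*)$ for every $F$ and every $\Psi$. Moreover, for every $F$,
$$\tfrac14\Eoo D_N^*\le\sup_{\|\Sigma\|\le\kappa}\Eoo D_n\le C\,\Eoo D_N^*.$$
\end{corol}

\begin{proof}
Split $[n]$ into at most $N$ blocks of size at most $w=\lceil\kappa\rceil$. Apply Theorem \ref{compare} with $w_k=w$, add independent terms until there are $N$, and note that $wN\le4n$. This gives the upper bounds.

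For the lower bound let $b=\lfloor\kappa\rfloor$ and $m=\lfloor n/b\rfloor\ge N/2$. Repeat each of $Z_1,\dots,Z_m$ exactly $b$ times, and take the remaining coordinates independent. Then $\|\Sigma\|=b$. The sequence $k\Eoo D_k^*$ is nondecreasing and subadditive, so
$$n\Eoo D_n\ge bm\,\Eoo D_m^*\ge\tfrac12bN\,\Eoo D_N^*\ge\tfrac14n\,\Eoo D_N^*.\qedhere$$
\end{proof}

Since $\|\Sigma\|^2\le\Delta_n$, Hou's condition $\Delta_n=o(n^2)$ implies $\Eoo D_n\to0$ for every family with $\Eoo D_N^*\to0$. In \cite{Hou} this is proved for indicators of half-lines.

\section{Sharp Bounds for Empirical Processes under General Dependence}
To improve (\ref{HS}) we need unequal weights, because $n\|\Sigma\|$ can be much larger than $\Delta_n$.

\begin{lemma}\label{weights}
For every $\Sigma$, the hypotheses of Theorem \ref{compare} hold for some partition and weights with $\sum_kw_k^2\le20R_n$.
\end{lemma}

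\begin{proof}
Let $r$ attain the minimum defining $R_n$, and put $\kappa=\|\Sigma\|$. Then $\kappa^2\le\tr\Sigma^2\le\tr(\Sigma\diag(r))=R_n$. Put $s_i=2\min(r_i,\kappa)\ge2$. Split a vector $v=v'+v''$ according to whether $r_i\le\kappa$ or $r_i>\kappa$. Then
$$v^\top\Sigma v\le2v'^\top\Sigma v'+2v''^\top\Sigma v''\le\sum_is_iv_i^2,$$
so $\Sigma\preceq\diag(s)$.

Relabel so that $s_1\ge\dots\ge s_n$, and form consecutive blocks. If $B_k$ starts at $i$, put $w_k=\lceil s_i\rceil$ and let $B_k$ consist of $w_k$ indices, or of all remaining indices if there are fewer. The hypotheses of Theorem \ref{compare} hold. Also $w_1^2\le16R_n$, and
$$w_{k+1}^2\le|B_k|w_{k+1}\le2\sum_{i\in B_k}s_i.$$
Since $\sum_is_i\le2R_n$, summation completes the proof.
\end{proof}

\begin{theorem}\label{tail}
Let $F$ be any family, and let $G(x)=\|\xi(x)\|_F$ be its centered envelope.
\begin{enumerate}
\item[(i)] For all $n$, $\Sigma$ and $\lambda>0$,
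$$\Poo(D_n>\lambda)\le C\tau(F)^2\frac{R_n}{\lambda^2n^2},\qquad\Eoo D_n\le C\tau(F)\frac{\sqrt{R_n}}n.$$
\item[(ii)] If $\Poo(D_n>\lambda)\le K^2\Delta_n/(\lambda^2n^2)$ for all $n$, $\Sigma$ and $\lambda>0$, with $K\ge0$, then $\tau(F)\le4K$.
\item[(iii)] For every $p\ge2$,
$$(\Eoo D_n^p)^{1/p}\le C\big(\tau(F)+\sqrt p\,\|G\|_{L^p(\gamma)}\big)\frac{\sqrt{R_n}}n.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\tau=\tau(F)$. Take the weights of Lemma \ref{weights}, and put $a=w/|w|$ and $V=\|\sum_k\varepsilon_ka_k\xi(Z_k)\|_F$. By Theorem \ref{compare} and (\ref{sym}), the variable $\widetilde D=cnD_n/\sqrt{R_n}$ satisfies
\begin{equation}\label{transfer}
\Eoo\Psi(\widetilde D)\le\Eoo\Psi(V)\quad\text{for every }\Psi.
\end{equation}

(i) The bound on the mean follows from $\Eoo V\le\tau$. For the tail, let $t>0$, suppose that $q=\gamma(G>t)>0$, and put $l=\lceil1/q\rceil\le2/q$. By L\'evy's and Markov's inequalities,
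$$\frac12\le\Poo\Big(\max_{k\le l}G(Z_k)>t\Big)\le2\Poo\Big(\Big\|\sum_{k\le l}\varepsilon_k\xi(Z_k)\Big\|_F>t\Big)\le\frac{2\tau\sqrt l}t.$$
Thus $\gamma(G>t)\le32\tau^2/t^2$ for all $t>0$. The Hoffmann-J{\o}rgensen inequality \cite[Proposition 6.7]{LT} gives
$$\Poo(V>3t)\le4\Poo(V>t)^2+\sum_k\gamma(a_kG>t)\le\frac{36\tau^2}{t^2}.$$
Using (\ref{transfer}) with $\Psi(x)=(x-t)_+$, we obtain $\Poo(\widetilde D>2t)\le\Eoo(V-t)_+/t\le C\tau^2/t^2$.

(ii) Integrating the assumed tail gives $\Eoo D_n\le2K\sqrt{\Delta_n}/n$. For positive integers $w_1,\dots,w_m$, let $X$ consist of $w_k$ copies of $Z_k$ for each $k$. Then $\Delta_n=|w|^2$, so (\ref{sym}) gives $\Eoo\|\sum_k\varepsilon_kw_k\xi(Z_k)\|_F\le4K|w|$. By symmetry, scaling and continuity, this extends to all real $w$.

(iii) Write $V-\Eoo V=\sum_kd_k$ as a sum of martingale differences by revealing the pairs $(\varepsilon_k,Z_k)$ one at a time. The triangle inequality gives Yurinskii's bound $|d_k|\le a_k(G(Z_k)+\Eoo G(Z_k))$. Rio's inequality $\|\sum_kd_k\|_p^2\le(p-1)\sum_k\|d_k\|_p^2$ \cite{Rio} then yields $\|V\|_p\le\tau+2\sqrt p\,\|G\|_{L^p(\gamma)}$. Apply (\ref{transfer}) with $\Psi(x)=x^p$.
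\end{proof}

By part (ii), $\tau(F)^2\le16C_1^2C_2$ for the constants in (\ref{HS}). So part (i) contains (\ref{HS}) up to a universal factor. It also applies to the indicators, for which we now remove the logarithmic loss in \cite{HS}.

\begin{corol}
If the functions in $F$ take values in $[0,1]$, then
$$\Poo\Big(D_n>C(\tau(F)+t)\frac{\sqrt{R_n}}n\Big)\le e^{-t^2}\qquad(t\ge\sqrt2).$$
For $D_n=\sup_{x\in\R}|\widehat{P_n}(1_{(-\infty,x]})-\Phi(x)|$ and every $\lambda>0$,
$$\Eoo D_n\le C\frac{\sqrt{R_n}}n\le C\frac{\sqrt{\Delta_n}}n,\qquad\Poo(D_n>\lambda)\le2\exp\Big(-\frac{c\lambda^2n^2}{R_n}\Big).$$
\end{corol}

\begin{proof}
The first claim follows from Theorem \ref{tail}(iii) and Markov's inequality with $p=t^2$. For the second, it suffices to take $x$ rational. Given the $Z_k$, the sums $\sum_k\varepsilon_ka_k1_{\{Z_k\le x\}}$ are the partial sums of a Rademacher series. By Doob's inequality their largest absolute value has mean at most $2|a|$. Centering adds at most $|a|$, so $\tau(F)\le3$. Hence $(\Eoo D_n^p)^{1/p}\le C\sqrt{pR_n}/n$ for all $p\ge2$, which gives both bounds.
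\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{match}]
We pass from a bound on expected suprema to a coupling by the tensorization argument of J.~Liu, as presented in \cite{vH}. Put $\delta'=\delta/(K_0(1+K))$. Fix an integer $N>K$ and cut $\R$ into $N$ intervals of $\gamma$-measure $1/N$. Let $\bar X,\bar Z\in[N]^n$ record the intervals containing the coordinates of $X$ and $Z$, and let $\mu$ be the law of $\bar X$.

Fix numbers $\lambda_i(x)\ge0$ for $i\in[n]$ and $x\in[N]^n$, and put $\Lambda=\sum_i\Eoo\lambda_i(\bar X)$. We claim that some coupling of $\bar X$ and $\bar Z$ satisfies
\begin{equation}\label{dual}
\sum_i\Eoo\big[\lambda_i(\bar X)1_{\{\bar Z_i=\bar X_i\}}\big]\ge\delta'\Lambda.
\end{equation}

For large $k$, let $\Omega=[k]\times[n]\times[N]$ and $p=K/N$. Call each set $\{(a,i)\}\times[N]$ a row. Let $\mathcal T_k$ be the set of sequences $\mathbf x=(x^1,\dots,x^k)$ in $[N]^n$ whose empirical law is within $k^{-1/4}$ of $\mu$ in total variation. The graph of $\mathbf x$ is the set of points $(a,i,x_i^a)$. Let $\ell_{\mathbf x}$ give weight $\lambda_i(x^a)$ to each such point and weight zero to all others. Define $H$ and $\Pi$ as in Theorem \ref{PP} for the weights $\ell_{\mathbf x}$, $\mathbf x\in\mathcal T_k$.

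Take independent copies $(X^a,U^a)$ of $(X,U)$ and put $Q=\{(a,i,\bar X_i^a):a\in[k],\ i\in U^a\}$. The spread property gives $\Poo(G\subset Q)\le p^{|G|}$ for every $G\subset\Omega$. By Theorem \ref{PP} and a union bound,
$$\Poo\big(H(Q)>K_0\Eoo H(\Pi)\big)\le\tfrac12.$$
On the other hand, Chebyshev's inequality shows that, with probability tending to one, the sequence $(\bar X^a)_a$ lies in $\mathcal T_k$ and its weight on $Q$ is at least $k(\delta\Lambda-k^{-1/4})$. Hence, for large $k$,
\begin{equation}\label{large}
K_0\Eoo H(\Pi)\ge k(\delta\Lambda-k^{-1/4}).
\end{equation}

In each row choose a point $(a,i,\bar Z_i^a)$ uniformly among the points of $\Pi$, or uniformly in the row if there are none. The $\bar Z_i^a$ are independent and uniform on $[N]$. Let $\mathbf x_*$ be the first sequence, in a fixed enumeration of $\mathcal T_k$, that attains $H(\Pi)$.

Once the intersection of $\Pi$ with the graph of $\mathbf x$ is fixed, the event $\{\mathbf x_*=\mathbf x\}$ is decreasing in the rest of $\Pi$. Condition on this intersection and this event. By Harris' inequality, the expected number of points of $\Pi$ off the graph in a given row is at most $Np=K$. By Jensen's inequality, each point of $\Pi$ on the graph is then chosen with probability at least $1/(1+K)$. Thus
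$$\Eoo\sum_{a,i}\lambda_i(x_*^a)1_{\{\bar Z_i^a=(x_*^a)_i\}}\ge\frac{\Eoo H(\Pi)}{1+K}.$$
For an independent uniform $a\in[k]$, the pair $(x_*^a,\bar Z^a)$ has first marginal within $k^{-1/4}$ of $\mu$ and uniform second marginal. By (\ref{large}), a subsequential limit of its law as $k\to\infty$ satisfies (\ref{dual}).

The couplings of $\bar X$ and $\bar Z$ form a compact convex set. Since the $\lambda_i(x)\ge0$ were arbitrary, the separation theorem gives a single coupling with
$$\Poo(\bar X=x,\ \bar Z_i=x_i)\ge\delta'\mu(x)\quad\text{for all $i$ and $x$}.$$
Given $(\bar X,\bar Z)$, draw $X$ from its law given $\bar X$ and, independently, $Z$ from its law given $\bar Z$. Then $\Poo(|\Phi(Z_i)-\Phi(X_i)|\le1/N\mid X)\ge\delta'$.

These couplings have fixed marginals, so they have a weak subsequential limit as $N\to\infty$. For bounded continuous $g\ge0$ and $t>0$, upper semicontinuity shows that the limit satisfies
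$$\Eoo\big[g(X)1_{\{|\Phi(Z_i)-\Phi(X_i)|\le t\}}\big]\ge\delta'\,\Eoo g(X).$$
Letting $t\to0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{select}]
We add weights to the proof of the Bourgain--Tzafriri theorem given in \cite{Tropp}. Put $A=\Sigma-I$ and $P=\diag(p)$. Both $P^{1/2}\Sigma P^{1/2}$ and $P$ lie between $0$ and $\alpha I$, and hence so does $\Sigma^{1/2}P\Sigma^{1/2}$. Therefore
\begin{equation}\label{small}
\|P^{1/2}AP^{1/2}\|\le\alpha,\qquad\sum_jp_jA_{ij}^2\le(\Sigma P\Sigma)_{ii}\le\alpha.
\end{equation}

Write $\|G\|_*=\max_{s\in\{\pm1\}^n}\sum_i|(Gs)_i|$ for an $n\times n$ matrix $G$. This norm is invariant under transposition. Let $\delta_i=1_{\{i\in S_0\}}$ and $Q=\diag(\delta)$. Symmetrization, followed by the contraction inequality for $x\mapsto|x|$ in its one-sided form \cite[proof of Theorem 4.12]{LT}, gives
\begin{align}
\Eoo\|QG\|_*&\le\|PG\|_*+2\Eoo\max_s\sum_i\varepsilon_i\delta_i(Gs)_i\notag\\
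&\le\|PG\|_*+2\sum_j\Big(\sum_ip_iG_{ij}^2\Big)^{1/2}.\label{rows}
\end{align}

Fix $\lambda_i>0$, and put $B_{ij}=\sqrt{\lambda_i\lambda_j}A_{ij}$ and $\Lambda=\sum_ip_i\lambda_i$. Since $B$ has zero diagonal, $QBQ$ is four times the average of its restrictions to $J\times J^c$ over all $J\subset[n]$. Hence $\Eoo\|QBQ\|_*\le4\Eoo\|QBQ'\|_*$, where $Q'$ is an independent copy of $Q$. Apply (\ref{rows}) to $G=BQ'$, and then, with $Q'$ in place of $Q$, to $G=BP$. This gives
$$\Eoo\|QBQ'\|_*\le\|PBP\|_*+4\sum_jp_j\Big(\sum_ip_iB_{ij}^2\Big)^{1/2}.$$
By (\ref{small}), $\|PBP\|_*\le\alpha\Lambda$. By Cauchy--Schwarz and (\ref{small}), the sum over $j$ is at most
$$\sqrt\Lambda\,\Big(\sum_{i,j}p_ip_j\lambda_iA_{ij}^2\Big)^{1/2}\le\sqrt\alpha\,\Lambda.$$
Thus $\Eoo\|QBQ\|_*\le20\sqrt\alpha\,\Lambda$.

Grothendieck's factorization \cite[Theorem 5.3]{Tropp} provides numbers $d_i\ge0$ with $\sum_id_i\le2\|QBQ\|_*$ and $-\diag(d)\preceq QBQ\preceq\diag(d)$. The set $S=\{i\in S_0:d_i\le\lambda_i/20\}$ satisfies $\|A_{SS}\|\le1/20$, and
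$$\Eoo\sum_{i\in S_0\setminus S}\lambda_i\le20\,\Eoo\sum_id_i\le800\sqrt\alpha\,\Lambda=\frac\Lambda2.$$

Consider all randomized rules that choose $S\subset S_0$ with $\|A_{SS}\|\le1/20$. Their vectors $(\Poo(i\in S))_i$ form a compact convex set. For every positive $\lambda$, and by compactness for every nonnegative $\lambda$, one of these vectors satisfies $\sum_i\lambda_i\Poo(i\in S)\ge\frac12\sum_i\lambda_ip_i$. By the separation theorem, one of them is at least $p/2$ in every coordinate.
\end{proof}

\end{document}
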